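\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}

\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\JR}{J_{\rm RPC}}
\newcommand{\JH}{\hat J^{m,n}_{\rm RPC}}

\title{Guarantees for Relative Predictive Coding\\ with a Single Halving Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the boundedness, consistency, and variance guarantees for Relative Predictive Coding (RPC), the contrastive objective of Tsai et al.\ (2021). The hardest of these is the estimation rate $\sqrt{(d+\log(1/\delta))/n'}$ for $d$ parameters and $n'$ samples. The usual union bound over a net misses this rate by a logarithm, and the standard remedy is chaining. We use one halving step instead: the worst exponential moment $A$ of the rescaled local error satisfies $A\le C\sqrt A$, by Cauchy--Schwarz. The only concentration result we quote is Hoeffding's lemma. The same step gives the asymptotic variance of the estimator, with no need for identifiable or asymptotically normal parameters.
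\end{abstract}

\section{Introduction}

Contrastive learning trains a score function to separate related pairs of data from unrelated pairs. Many of its objectives are variational forms of a divergence between the two distributions of pairs, and they must be estimated from samples. \citet{tsai2021} proposed a quadratic objective of this kind, Relative Predictive Coding (RPC). Their main theoretical result, Propositions 1 and 2 of that paper, says that the objective is bounded, that its neural estimate converges at the parametric rate, and that this estimate has low variance.

A proof faces three challenges. The first is \emph{estimation}: the sampling error must be controlled for all networks at once. The original covering argument loses a logarithm of the sample size here, while related analyses avoid the loss through Dudley's entropy integral \citep{sreekumar2021}. The second is \emph{approximation}: the best network must be compared with the best unrestricted score. The third is \emph{variance}: the fitted network depends on every sample, so the estimate is not an average of independent terms.

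This paper presents an elementary proof that meets all three. Its main contribution concerns the first. We cover a ball of parameters by balls of half the radius, and observe that the error on each small ball is another instance of the quantity being bounded. One inequality then closes the argument (Lemma~\ref{lem:half}). There is no sequence of nets, entropy integral, symmetrization, or concentration theorem for suprema. The other two challenges yield to classical devices, completing a square and revealing one sample at a time, which we write out in full.

\section{Proposed Method}

Section~\ref{sec:prelim} recalls the objective and the existing routes to its guarantees, which Table~\ref{tab:routes} compares. Section~\ref{sec:main} states the results. Complete proofs are in the Appendix.

\begin{table}[t]
\centering
\caption{\small Three ways to control the estimation error uniformly over the parameters.}
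\label{tab:routes}
\small
\begin{tabular}{lcc}
\toprule
Argument & No $\log n'$ loss & No sum over scales\\
\midrule
Fine net and union bound \citep{tsai2020,tsai2021} & \xmark & \cmark\\
Chaining \citep{dudley1967,sreekumar2021} & \cmark & \xmark\\
One halving step (this paper) & \cmark & \cmark\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
Write $z=(x,y)$ for a pair, $P=P_{XY}$ for the joint distribution, and $Q=P_XP_Y$ for the product of the marginals. Fix relative parameters $\alpha,\beta,\gamma>0$. Let $\mu=\beta P+\gamma Q$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The density ratio is $r=p/q\in[0,\infty]$, where $p=dP/d\mu$ and $q=dQ/d\mu$. On $\mathbb R^d$, $\|\cdot\|$ is any fixed norm.

\subsection{Preliminary}
\label{sec:prelim}

With $\phi(t)=t-\frac\beta2t^2$ and $\psi(t)=-\alpha t-\frac\gamma2t^2$, the RPC objective is
\[
\JR:=\sup_{f\in L^2(\mu)}J(f),\qquad J(f):=\E_P[\phi(f)]+\E_Q[\psi(f)].
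\]
Every other measurable $f$ has $J(f)=-\infty$, so the restriction to $L^2(\mu)$ loses nothing. We now review how the three challenges have been treated.

\textbf{\emph{Estimation:}} To reach accuracy $\epsilon$ from $n'$ samples, \citet{tsai2021} use a net of mesh proportional to $\epsilon$. Their last step requires
\[
n'\epsilon^2\ge d\log(1/\epsilon)+\log(1/\delta).
\]
At $\epsilon=C\sqrt{(d+\log(1/\delta))/n'}$ the left side is constant in $n'$ and the right side is unbounded. That argument therefore gives $d\log n'$ in place of $d$. Chaining recovers the stated rate by summing increments along nets at all scales.

\textbf{\emph{Approximation:}} The original proof selects a network family whose approximation error is below the target accuracy, and its informal statement leaves this selection implicit. Some such condition is necessary: the family $\{0\}$ always returns the estimate $0$, whereas $\JR>0$ unless $P=\alpha Q$. We display the approximation error for an arbitrary family, and also prove that the selection can be made.

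\textbf{\emph{Variance:}} The original finite-sample calculation adds the variances of the summands, which is valid for a fixed network. The original asymptotic calculation covers the fitted network, under regularity conditions that make its parameters asymptotically normal. We prove both conclusions for the fitted network without those conditions.

\subsection{Guarantees for Relative Predictive Coding}
\label{sec:main}

Everything we need about the population objective follows from one identity.

\begin{lemm}[Optimal solution]
\label{lem:opt}
Let $f^*=\frac{r-\alpha}{\beta r+\gamma}$, read as $\frac1\beta$ where $r=\infty$. Then $-\frac\alpha\gamma\le f^*\le\frac1\beta$, and for all $f\in L^2(\mu)$,
\[
J(f)=\tfrac12\|f^*\|_\mu^2-\tfrac12\|f-f^*\|_\mu^2 .
\]
\end{lemm}

Thus $f^*$ is the unique maximizer up to $\mu$-null sets, and $\JR=\frac12\|f^*\|_\mu^2$. This is the $\chi^2$-type formula of \citet{tsai2021}. We next recall their estimator and their two assumptions.

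\begin{defn}[Empirical estimate]
Let $\{f_\theta:\theta\in\Theta\}$ be a family of networks, where $\Theta\subset\mathbb R^d$ is nonempty, compact, and contained in a ball of radius $R$. Given independent samples $z_1,\dots,z_n\sim P$ and $z'_1,\dots,z'_m\sim Q$, put $n'=\min\{n,m\}$ and
\[
\hat J(f):=\frac1n\sum_{i=1}^n\phi(f(z_i))+\frac1m\sum_{j=1}^m\psi(f(z_j')),
\qquad \JH:=\sup_{\theta\in\Theta}\hat J(f_\theta).
\]
The approximation error of the family is $\Delta:=\JR-\sup_\theta J(f_\theta)=\frac12\inf_\theta\|f_\theta-f^*\|_\mu^2$.
\end{defn}

\begin{assump}[Bounded scores]
\label{as:bound}
There are constants $C_L<C_U$ with $C_L\le f_\theta\le C_U$ for all $\theta$.
\end{assump}

\begin{assump}[Lipschitz parametrization]
\label{as:lip}
There is $\rho>0$ with $|f_\theta(z)-f_{\theta'}(z)|\le\rho\|\theta-\theta'\|$ for all $z,\theta,\theta'$.
\end{assump}

Let $L_1,L_2$ be the maxima of $|\phi'|,|\psi'|$ on $[C_L,C_U]$, and let $D_1,D_2$ be the lengths of the images of this interval under $\phi,\psi$. Set
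\[
M:=C_U-C_L,\qquad s:=\sqrt{L_1^2/n+L_2^2/m}.
\]
Then $D_k\le ML_k$ and $s=O(1/\sqrt{n'})$. We call $[C_L,C_U]=[-\frac\alpha\gamma,\frac1\beta]$ the \emph{default range}. It is the range suggested by Lemma~\ref{lem:opt} and used for the original variance bound.

\begin{prop}[Boundedness and consistency]
\label{prop:main}
We have $0\le\JR\le\frac1{2\beta}+\frac{\alpha^2}{2\gamma}$. Under Assumptions~\ref{as:bound} and~\ref{as:lip}, for all $n,m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\big|\JR-\Delta-\JH\big|\le4Ms\sqrt{d\log\Big(25+\frac{50\rho R}{M}\Big)+\log\frac4\delta}.
\end{equation}
In particular, if $\Delta\le1/\sqrt{n'}$, then on the same event
\begin{equation}
\label{eq:rate}
\big|\JR-\JH\big|=O\bigg(\sqrt{\frac{d+\log(1/\delta)}{n'}}\bigg),
\end{equation}
with a constant depending only on $\alpha,\beta,\gamma,C_L,C_U$ and $\rho R$. For data in a Euclidean space and any $n'$, there is a network family for which \eqref{eq:rate} holds with a constant depending only on $\alpha,\beta,\gamma$.
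\end{prop}

\begin{prop}[Variance]
\label{prop:var}
Under Assumptions~\ref{as:bound} and~\ref{as:lip}, for all $n,m\ge1$,
\begin{equation}
\label{eq:var}
\Var[\JH]\le\frac{D_1^2}{4n}+\frac{D_2^2}{4m}.
\end{equation}
For the default range, the right side is $\frac1{16}\big(\frac1\beta+\frac\alpha\gamma\big)^4\big(\frac{\beta^2}{n}+\frac{\gamma^2}{m}\big)$. For any fixed family with $\Delta=0$, as $n'\to\infty$,
\begin{equation}
\label{eq:asym}
\Var[\JH]=\frac1n\Var_P[\phi(f^*)]+\frac1m\Var_Q[\psi(f^*)]+o(1/n').
\end{equation}
\end{prop}

Equation~\eqref{eq:rate} is the rate stated by \citet{tsai2021}. It holds for every correctly specified family and for a family selected by universal approximation. In the second case the family and its size $d$ depend on the distribution and the accuracy, as they do in the original proof. Equation~\eqref{eq:main} also covers misspecified families, and shows that $\JH$ then converges in probability to $\JR-\Delta$. Proposition~\ref{prop:var} implies both formal versions of the original variance claim (Propositions 4 and 5 in that paper), including their constants.

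The halving step removes the logarithm for the following reason. If the error inside a cell of a net is bounded by the Lipschitz condition alone, the cells must shrink as the sample grows. Lemma~\ref{lem:half} shows that the error inside a cell of radius $u$ is already of order $u\sqrt{d/n'}$. One net of fixed mesh therefore serves for all sample sizes.

\section{Related Work}

RPC belongs to the family of least-squares density-ratio methods. The square completed in Lemma~\ref{lem:opt} is that of \citet{kanamori2009} and, for a mixture in the denominator, of \citet{yamada2013}. The latter paper also derives the prototype of \eqref{eq:asym} under parametric regularity conditions. The covering argument in the RPC paper follows \citet{tsai2020}. Our proof of \eqref{eq:var} is the standard bounded-differences argument for the variance; see \citet{efron1981} and \citet[Chapter 3]{boucheron2013}. Universal approximation is due to \citet{cybenko1989} and \citet{hornik1989}, and we include the duality proof of \citet{cybenko1989} and \citet{hornik1991}.

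The closest analysis without a logarithmic loss is that of \citet[Theorem 3]{sreekumar2021} for neural divergence estimators. They bound the error by a sub-Gaussian process and invoke the tail form of Dudley's inequality. The recent bounds of \citet{wu2026} on minimal empirical risks also use chaining. Dudley's inequality implies the tail bound of Lemma~\ref{lem:half} up to constants, so our contribution is the proof of that bound and its use for RPC.

That proof has several antecedents. Absorbing half of a supremum after passing to a net is the familiar way to bound an operator norm \citep[Section 4.4]{vershynin2018}. There, linearity makes the remainder a copy of the original problem. We obtain the same effect for a nonlinear family by taking the worst case over all centers and radii. Absorption also underlies the contraction principle of \citet{vanhandel2018} for chaining functionals, and splitting exponential moments along a chain by H\"older's inequality is classical \citep{buldygin2000}. Iterating our inequality would produce such a chain; solving it directly makes the construction unnecessary. We do not know an earlier source for this one-step form.

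\section{Conclusion}

We proved the guarantees of RPC at their stated rates, with explicit finite-sample constants. The uniform estimate rests on Hoeffding's lemma, a volume count, and one use of Cauchy--Schwarz. It does not use the quadratic form of RPC, so it applies to any average of independent bounded losses that are uniformly Lipschitz in a parameter from a compact subset of $\mathbb R^d$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:opt}}

Since $\beta p+\gamma q=1$ almost everywhere,
\[
f^*=p-\alpha q=(\beta p)\cdot\tfrac1\beta+(\gamma q)\cdot\big(-\tfrac\alpha\gamma\big)
\]
is a convex combination of $\frac1\beta$ and $-\frac\alpha\gamma$. Moreover,
\[
J(f)=\int\Big((p-\alpha q)f-\tfrac12(\beta p+\gamma q)f^2\Big)d\mu
=\int\Big(f^*f-\tfrac12f^2\Big)d\mu
=\tfrac12\|f^*\|_\mu^2-\tfrac12\|f-f^*\|_\mu^2,
\]
as claimed. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}

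\subsubsection{Boundedness}

The lower bound follows from $J(0)=0$. The upper bound follows from $\max\phi=\frac1{2\beta}$ and $\max\psi=\frac{\alpha^2}{2\gamma}$.

\subsubsection{Consistency}

\paragraph{Part I - Estimation.}
We use two elementary facts.
\begin{itemize}
\item \emph{Nets.} A subset $T$ of a ball of radius $b$ in $\mathbb R^d$ has a $u$-net $V\subseteq T$ with $|V|\le(1+2b/u)^d$. Indeed, take a maximal subset with pairwise distances greater than $u$. The balls of radius $u/2$ around its points are disjoint and lie in a ball of radius $b+u/2$, so the count follows by comparing volumes.
\item \emph{Hoeffding's lemma} \citep{hoeffding1963}. If $\xi$ takes values in an interval of length $\ell$, then $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.
\end{itemize}
Let $Z_\theta:=\hat J(f_\theta)-J(f_\theta)$ and $\sigma:=\rho s$. The variable $\phi(f_\theta(z_i))$ lies in an interval of length at most $ML_1$, and $\phi(f_\theta(z_i))-\phi(f_{\theta'}(z_i))$ lies in one of length $2L_1\rho\|\theta-\theta'\|$. The same holds for $\psi$ with $L_2$. Applying Hoeffding's lemma to the $n+m$ independent summands gives
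\begin{equation}
\label{eq:mgf}
\E e^{\lambda Z_\theta}\le e^{\lambda^2M^2s^2/8},
\qquad
\E e^{\lambda(Z_\theta-Z_{\theta'})}\le e^{\lambda^2\sigma^2\|\theta-\theta'\|^2/2}.
\end{equation}
For $a\in\Theta$ and $u>0$, define the rescaled local error
\[
W(a,u):=\frac1u\,\sup\big\{Z_\theta-Z_a:\ \theta\in\Theta,\ \|\theta-a\|\le u\big\}.
\]
For every sample, $\theta\mapsto Z_\theta$ is Lipschitz with constant $2\rho(L_1+L_2)$. Hence the suprema are measurable, and $0\le W\le2\rho(L_1+L_2)$.

\begin{lemm}[Halving]
\label{lem:half}
For all $a\in\Theta$ and $u,t>0$, we have $\Pr\big(W(a,u)>\sigma\sqrt{8t}\big)\le25^de^{-t}$. The same holds with $-Z$ in place of $Z$.
\end{lemm}

\begin{proof}
Fix $\lambda>0$ and let $A:=\sup_{a,u}\E e^{\lambda W(a,u)}$, which is finite because $W$ is uniformly bounded. Given $a$ and $u$, take a $(u/2)$-net $V$ of $\{\theta\in\Theta:\|\theta-a\|\le u\}$ with $|V|\le5^d$. Then
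\[
W(a,u)\le\max_{v\in V}\Big\{\frac{Z_v-Z_a}{u}+\frac12W(v,u/2)\Big\}.
\]
Exponentiate and bound the maximum by the sum. By Cauchy--Schwarz and \eqref{eq:mgf},
\[
\E e^{\lambda W(a,u)}
\le\sum_{v\in V}\Big(\E e^{2\lambda(Z_v-Z_a)/u}\Big)^{1/2}\Big(\E e^{\lambda W(v,u/2)}\Big)^{1/2}
\le5^de^{\lambda^2\sigma^2}\sqrt A .
\]
Taking the supremum over $a,u$ gives $A\le5^de^{\lambda^2\sigma^2}\sqrt A$, that is, $A\le25^de^{2\lambda^2\sigma^2}$. Markov's inequality with $\lambda=\sqrt{t/2}/\sigma$ proves the claim. All the properties used are shared by $-Z$.
\end{proof}

\begin{lemm}[Estimation]
\label{lem:est}
For all $t>0$,
\[
\Pr\Big(\sup_{\theta\in\Theta}|Z_\theta|>4Ms\sqrt t\Big)\le4\,(25+50\rho R/M)^d\,e^{-t}.
\]
\end{lemm}

\begin{proof}
Let $u=M/\rho$, and take a $u$-net $V$ of $\Theta$ with $|V|\le(1+2\rho R/M)^d$. Then
\[
\sup_\theta Z_\theta\le\max_{v\in V}\{Z_v+uW(v,u)\}.
\]
By \eqref{eq:mgf} and Markov's inequality, $Z_v>Ms\sqrt{t/2}$ has probability at most $e^{-t}$. By Lemma~\ref{lem:half}, $uW(v,u)>Ms\sqrt{8t}$ has probability at most $25^de^{-t}$. Since $\sqrt{1/2}+\sqrt8<4$, a union bound over $V$ and the two signs of $Z$ finishes the proof.
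\end{proof}

\paragraph{Part II - Approximation.}
This part is needed only for the last sentence of Proposition~\ref{prop:main}.

\begin{lemm}[Approximation]
\label{lem:app}
Suppose the data lie in a Euclidean space. For every $\epsilon>0$, some network family satisfies Assumptions~\ref{as:bound} and~\ref{as:lip} with the default range, $\rho=R=1$, and $\Delta\le\epsilon$.
\end{lemm}

\begin{proof}
Let $h(t)=1/(1+e^{-t})$, and suppose $g\in L^2(\mu)$ is orthogonal to every unit $h(w\cdot z+b)$. As $k\to\infty$, the units $h(k(w\cdot z+b)+\sqrt k)$ converge boundedly to $\mathbf 1\{w\cdot z+b\ge0\}$. So the finite signed measure $g\,d\mu$ vanishes on closed half-spaces, and its image under each map $z\mapsto w\cdot z$ is zero. Its Fourier transform therefore vanishes, and $g=0$. Thus the units span a dense subspace of $L^2(\mu)$.

Choose units $h_1,\dots,h_d$ and $c\in\mathbb R^d$ with $\frac12\|\sum_jc_jh_j-f^*\|_\mu^2\le\epsilon$. Use the $\ell_1$ norm, let $\Theta$ be the closed unit ball around $c$, and let $f_\theta$ be $\sum_j\theta_jh_j$ clipped to the default range. Clipping is $1$-Lipschitz and fixes $f^*$, and $|h_j|\le1$. Hence $\rho=1$ is admissible and $\Delta\le\frac12\|f_c-f^*\|_\mu^2\le\epsilon$.
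\end{proof}

\paragraph{Part III - Combining the two parts.}
By the definition of $\Delta$,
\[
\big|\JR-\Delta-\JH\big|=\Big|\sup_\theta J(f_\theta)-\sup_\theta\hat J(f_\theta)\Big|\le\sup_\theta|Z_\theta|.
\]
Lemma~\ref{lem:est} with $t=d\log(25+50\rho R/M)+\log(4/\delta)$ gives \eqref{eq:main}, and hence \eqref{eq:rate}. Lemma~\ref{lem:app} with $\epsilon=1/\sqrt{n'}$ gives the final assertion. \hfill$\square$

\medskip
The same bound holds with $\hat J(f_{\theta^*})$ in place of $\JH$, where $\theta^*$ maximizes $J(f_\theta)$, because the left side is then $|Z_{\theta^*}|$. This gives the existential form of the statement in \citet[Proposition 3]{tsai2021}.

\subsection{Proof of Proposition~\ref{prop:var} - The Asymptotic Formula}

The first two terms on the right of \eqref{eq:asym} sum to $\Var[\hat J(f^*)]=O(1/n')$. With $G:=\JH-\hat J(f^*)$, Cauchy--Schwarz gives
\[
\big|\Var[\JH]-\Var[\hat J(f^*)]\big|\le\E G^2+2\sqrt{\Var[\hat J(f^*)]\,\E G^2}.
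\]
It thus suffices to show that $n'\,\E G^2\to0$.

The set $\Theta^*=\{\theta:J(f_\theta)=\JR\}$ is nonempty, by compactness and $\Delta=0$. Fix $u>0$ and a $(u/2)$-net $V$ of $\Theta^*$ with $|V|\le(1+4R/u)^d$. By Lemma~\ref{lem:opt}, almost surely $\hat J(f_v)=\hat J(f^*)$ for all $v\in V$. In particular, $0\le G\le D_1+D_2$.

The parameters at distance at least $u$ from $V$ form a compact set disjoint from $\Theta^*$. On this set $J(f_\theta)\le\JR-\eta$ for some $\eta>0$. Consider the event $\mathcal E=\{\sup_\theta|Z_\theta|\le\eta/2\}$. On $\mathcal E$, these parameters satisfy $\hat J(f_\theta)\le\JR-\eta/2\le\hat J(f^*)$. Every other $\theta$ is within $u$ of some $v\in V$, and satisfies
\[
\hat J(f_\theta)-\hat J(f^*)\le Z_\theta-Z_v\le uW(v,u).
\]
So $G\le u\max_{v\in V}W(v,u)$ on $\mathcal E$.

Put $K=(25+100R/u)^d$. Lemma~\ref{lem:half} gives $\Pr(\max_vW(v,u)^2>8\sigma^2t)\le\min\{1,Ke^{-t}\}$, and integrating over $t$ yields
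\[
\E G^2\le8u^2\sigma^2(1+\log K)+(D_1+D_2)^2\Pr(\mathcal E^c).
\]
By Lemma~\ref{lem:est}, $\Pr(\mathcal E^c)$ is exponentially small in $n'$. Therefore
\[
\limsup_{n'\to\infty}n'\,\E G^2\le8\rho^2(L_1^2+L_2^2)\,u^2\big(1+d\log(25+100R/u)\big),
\]
and letting $u\downarrow0$ proves \eqref{eq:asym}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:var} - The Finite-Sample Bound}

Replacing one $z_i$ changes every $\hat J(f_\theta)$ by at most $D_1/n$, so it changes their supremum $\JH$ by at most $D_1/n$. For $z'_j$ the bound is $D_2/m$. Reveal the samples one at a time, and consider the martingale of conditional expectations of $\JH$. By independence, each increment lies, given the past, in an interval of length $D_1/n$ or $D_2/m$, respectively. A variable in an interval of length $\ell$ has variance at most $\ell^2/4$, and martingale increments are orthogonal. Hence
\[
\Var[\JH]\le n\cdot\frac{D_1^2}{4n^2}+m\cdot\frac{D_2^2}{4m^2},
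\]
which is \eqref{eq:var}. Assumption~\ref{as:lip} serves here only to make $\JH$ measurable.

Finally, $\phi(t)=\frac1{2\beta}-\frac\beta2\big(t-\frac1\beta\big)^2$ and $\psi(t)=\frac{\alpha^2}{2\gamma}-\frac\gamma2\big(t+\frac\alpha\gamma\big)^2$. On the default range this gives $D_1=\beta M^2/2$ and $D_2=\gamma M^2/2$ with $M=\frac1\beta+\frac\alpha\gamma$, which is the stated expression. The constants in \citet[Proposition 5]{tsai2021} are the maxima of $\phi^2$ and $\psi^2$ on that range. They are at least $D_1^2/4$ and $D_2^2/4$, so that bound follows as well. \hfill$\square$

\end{document}
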